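\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\def\BV{{\rm BV}}
\def\R{\mathbb{R}}
\def\Div{\mathop{\rm div}}
\def\Sing{\mathop{\rm Sing}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\e{\epsilon}

\title{The Vector Field of the $(L_2,\BV)$ Decomposition Gains Exactly Half a Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop an $L_p$ regularity theory for the problem
\[\min\,\{\|z\|_{L_\infty}:\ \Div z=v \mbox{ in }\Omega,\ [z,\nu]=0\mbox{ on }\partial\Omega\},\]
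where $\Omega\subset\R^d$ is a bounded Lipschitz domain. Its solutions supply the vector field in the Euler--Lagrange equation of the $(L_2,\BV)$ decomposition. Suppose that the minimum is finite and $v\in L_p(\Omega)$, $1<p\le\infty$. We show that some minimizer satisfies, on each compact subset of $\Omega$,
\[|z(x)-z(y)|^2\le |x-y|\,(G(x)+G(y))\quad\mbox{with } G\in L_p,\]
provided that $d\le7$ or $p<8$. The statement is false for every other pair $(d,p)$. Thus $z$ has half a derivative in $L_{2p}$, and neither $1/2$ nor $2p$ can be increased. In particular, for every $L_2$ image in every dimension, the Rudin--Osher--Fatemi model has a dual solution which is locally in $B^{1/2}_\infty(L_4)$. For $d\le 7$ and $p>d$ we also find the best H\"older exponent, which is $(p-d)/(2p-d+1)$.
\end{abstract}

\section{Introduction: The Vector Field behind the Decomposition}
Let $\Omega$ be a bounded connected Lipschitz domain in $\R^d$, $d\ge2$. For $f\in L_2(\Omega)$ and $t>0$, the minimizer
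\begin{equation}\label{rof}
u_t:=\mathop{\rm argmin}_u\,\{\tfrac12\|f-u\|_{L_2}^2+t|u|_{\BV}\}
\end{equation}
is characterized by a vector field $z$ of length at most one, with zero normal trace, such that $f-u_t=-t\Div z$. This field takes the place of the quotient $Du_t/|Du_t|$. It is usually obtained by weak compactness, which says nothing about its smoothness.

In his study of (\ref{rof}), Wang \cite{Wang} considers the space $Y(\Omega)_p$ of those $v\in L_p(\Omega)$ which are divergences of bounded fields with zero normal trace. He proves that one of these fields has least sup norm, and this least value is $\|v\|_{Y_p}$. Beside this fact he places the theorem of Bourgain and Brezis \cite{BB}, that every $v\in L_p$ of mean zero belongs to $Y(\Omega)_p$ when $p\ge d$. Their bounded solution can be taken with a full derivative in $L_p$ ($p<\infty$), but its sup norm is not the least possible. It is natural to ask how much of that derivative survives if we insist on the least norm. The minimizer is in general not unique, so the question concerns the best choice of $z$.

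We shall solve the following problems:
\begin{description}
\item[(i)~~] Find the smoothness which some field of least norm must have when $v\in Y(\Omega)_p$.
\item[(ii)~] Find the best H\"older exponent of such a field when $p>d$.
\item[(iii)] Determine the pairs $(d,p)$ for which the answer to (i) is valid.
\end{description}

Little seems to be known for rough $v$. Chambolle, Goldman and Novaga \cite{CGN} related the Lebesgue points of $z$ to the regular points of the level sets of $u_t$. Bartels, Tovey and Wassmer \cite{BTW} showed that a Lipschitz field, which is assumed in some finite element error estimates for (\ref{rof}), need not exist. We know of no earlier estimate of a positive order of smoothness for general $L_p$ data.

The paper is arranged in this way:
\begin{description}
\item[Section 2:] Notation, and the results on minimal boundaries which we quote.
\item[Section 3:] Estimates for the normal field of a graph with bounded mean curvature. They do not depend on the height or the slope of the graph.
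\item[Section 4:] The main result, Theorem \ref{th:main}: if $d\le7$ or $p<8$, a field of least norm has half a derivative in $L_{2p}$. The proof rests on a nonlinear Calder\'on--Zygmund decomposition of graphs.
\item[Section 5:] H\"older continuity with exponent $(p-d)/(2p-d+1)$ for $d\le7$.
\item[Section 6:] The consequences for (\ref{rof}), and examples which show that all three exponents and the range of $(d,p)$ are sharp.
\end{description}

\section{The Space $Y(\Omega)_p$ and Almost Minimal Sets}
We use the following notation:
\begin{itemize}
\item $n:=d+1$. Points of $\R^n$ are written $X=(x,s)$, and $s$ is the vertical coordinate.
\item $B_r:=B(0,r)\subset\R^d$, and $\Delta_hz:=z(\cdot+h)-z$.
\item $[F]_{\gamma,A}$ is the H\"older seminorm of order $\gamma$ on $A$, null sets being ignored.
\item $P(S;O)$ is the perimeter of $S$ in $O$, $\partial S$ is the support of $D\chi_S$, and $\nu_S$ is the outer normal.
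\item $H^k$ is Hausdorff measure, and $\dim$ is Hausdorff dimension.
\end{itemize}

\begin{definition}[Admissible Fields]
For $v\in L_p(\Omega)$, let $\cZ(v)$ be the set of $z\in L_\infty(\Omega;\R^d)$ with $|z|\le1$ a.e.\ and
\begin{equation}\label{weak}
\int_\Omega (z\cdot\nabla\phi+v\phi)\,dx=0\quad\mbox{for all }\phi\in C^\infty(\bar\Omega).
\end{equation}
Let $U_p$ be the set of $v\in L_p(\Omega)$ with $\cZ(v)\ne\emptyset$.
\end{definition}

Equation (\ref{weak}) says that $\Div z=v$ and that the normal trace $[z,\nu]$ vanishes. The set $U_p$ is the unit ball of $Y(\Omega)_p$. If $\|v\|_{Y_p}=1$, then $\cZ(v)$ consists of the fields of least norm. By homogeneity it is therefore enough to look for regular elements of $\cZ(v)$.

We recall Anzellotti's formula \cite{Anz}. If $z\in\cZ(v)$ and $w\in\BV(\Omega)\cap L_{p'}(\Omega)$, where $1/p+1/p'=1$, then $(z,Dw):=\Div(wz)-wv$ is a measure, and
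\begin{equation}\label{green}
|(z,Dw)|\le|Dw|,\qquad \int_\Omega vw\,dx=-\int_\Omega(z,Dw).
\end{equation}

\begin{definition}[Almost Minimal Sets]
Let $O\subset\R^n$ be open. A set $S$ of locally finite perimeter is {\em $\lambda$-minimal} in $O$ if
\[P(S;O')\le P(S';O')+\lambda|S\triangle S'|\quad\mbox{whenever } S\triangle S'\Subset O'\Subset O,\]
and {\em minimal} if this holds with $\lambda=0$. It is {\em $(\Lambda,\gamma)$-almost minimal} if $P(S;B)\le P(S';B)+\Lambda\rho^{d+2\gamma}$ whenever $B\Subset O$ is a ball of radius $\rho$ and $S\triangle S'\Subset B$.
\end{definition}
A $\lambda$-minimal set is $(C\lambda,1/2)$-almost minimal.

\begin{definition}
$S$ is {\em $(r,\gamma)$-regular} at $X\in\partial S$ if, in orthonormal coordinates $(y',y_n)$ centered at $X$, it agrees in the cylinder $\{|y'|<r,\ |y_n|<r\}$ with $\{y_n<h(y')\}$, where $h(0)=0$, $\nabla h(0)=0$ and $r^\gamma[\nabla h]_{\gamma,B_r}\le1$.
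\end{definition}

\begin{theorem}\label{th:tam}
Let $0<\gamma\le1/2$, and let $S_j$ be $(\Lambda,\gamma)$-almost minimal in $O$.
\begin{enumerate}
\item A subsequence converges locally in $L_1$ to a $(\Lambda,\gamma)$-almost minimal set $S$, and along it $\partial S_j\to\partial S$ in the sense of Kuratowski. If $S_j$ is $\lambda_j$-minimal and $\lambda_j\to\lambda$, then $S$ is $\lambda$-minimal.
\item Every blow-up of $S$ at a point of $\partial S$ is a minimal cone. Let $\Sing S$ be the set of points of $\partial S$ at which no blow-up is a half-space. It is empty if $n\le7$.
\item Along the subsequence, let $X_j\in\partial S_j$ converge to $X\in\partial S\setminus\Sing S$. Then for some $r>0$ and all large $j$, $S_j$ is $(r,\gamma)$-regular at $X_j$, and $\nu_{S_j}(X_j)\to\nu_S(X)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cite{Tam}, and Part III of \cite{Maggi} for $\lambda$-minimal sets.
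\end{proof}

A {\em chain} is a family of sets which is totally ordered by inclusion.

\begin{theorem}\label{th:chain}
If $n\ge8$ and $\cF$ is a chain of minimal sets in $O$, then $\bigcup_{S\in\cF}\Sing S$ has dimension at most $n-8$.
\end{theorem}
\begin{proof}
Chodosh, Mantoulidis and Schulze \cite[Theorem 1.5]{CMS} prove this bound for any family of minimizing boundaries with pairwise disjoint supports. We may assume that $O$ is a ball. Then each connected component of the boundary of a minimal set is itself a minimizing boundary. By the strict maximum principle \cite{Simon}, in the form given in \cite[Theorem 2.2]{SWZ}, the boundaries of two nested minimal sets agree near any common point. Hence any two of the components are equal or disjoint, and the quoted bound applies to the family of all components.
\end{proof}

For $w\in\BV(\Omega)$ write $Dw=\nabla w\,dx+D^sw$, and put
\[\cA(w):=\int_\Omega\sqrt{1+|\nabla w|^2}\,dx+|D^sw|(\Omega),\qquad N_w:=\frac{(\nabla w,-1)}{\sqrt{1+|\nabla w|^2}},\]
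and $S_w:=\{(x,s):s>w(x)\}$. The vertical translates of $S_w$ form a chain. Since $w$ is approximately differentiable a.e., the following holds for a.e.\ $x$ and every $s$:
\begin{equation}\label{leaf}
\begin{array}{c}\mbox{some vertical translate of $S_w$ blows up at $(x,s)$}\\ \mbox{to the half-space with outer normal $N_w(x)$.}\end{array}
\end{equation}

\begin{lemma}\label{lem:mir}
Let $0\le\mu\in L_\infty(\Omega)$, and suppose that $\cA(w)\le\cA(w')+\int_\Omega\mu|w-w'|\,dx$ for all $w'\in\BV(\Omega)$. If $S_w\triangle S'\Subset\Omega\times\R$, then
\[P(S_w;\Omega\times\R)\le P(S';\Omega\times\R)+\int_{S_w\triangle S'}\mu(x)\,dx\,ds.\]
\end{lemma}
\begin{proof}
Take $w':=w+\int(\chi_{S_w}-\chi_{S'})\,ds$. By Miranda's theorems \cite[Chapter 14]{Giusti}, $\cA(w)=P(S_w;\Omega\times\R)$ and $\cA(w')\le P(S';\Omega\times\R)$.
\end{proof}

\section{Normal Fields of Graphs with Bounded Mean Curvature}
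Theorem \ref{th:tam} controls the normal along a graph. We need to control it as a function of $x$, although nearby values of $x$ may correspond to distant points of the graph. We do this by comparing the graph with its vertical translates.

\subsection{Comparison of Two Nested Sets}
\begin{lemma}\label{lem:two}
Let $S_1\subset S_2$, and let $S_i$ be $(r,\gamma)$-regular at $X_i$ with outer normal $\nu_i$. Put $\delta:=|X_1-X_2|$. Then, with $C=C(d,r,\gamma)$:
\begin{enumerate}
\item $|\nu_1-\nu_2|\le C\delta^{\gamma/(1+\gamma)}$.
\item If $\gamma=1/2$ and each $S_i$ is $1$-minimal in its cylinder, then $|\nu_1-\nu_2|\le C\delta^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to argue with any small $\delta>0$ such that $|X_1-X_2|\le\delta$.

1. Suppose that $\theta:=|\nu_1-\nu_2|>0$. Put $\rho:=\delta^{1/(1+\gamma)}$ and $Y:=X_1+\rho(\nu_2-\nu_1)/\theta$. Then
\[(Y-X_1)\cdot\nu_1=-\rho\theta/2,\qquad (Y-X_2)\cdot\nu_2\ge\rho\theta/2-\delta.\]
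Either $\rho\theta/2\le r^{-\gamma}\rho^{1+\gamma}$, or $Y$ is an interior point of $S_1$. In the latter case $Y$ belongs to $S_2$, so that $\rho\theta/2-\delta\le r^{-\gamma}(2\rho)^{1+\gamma}$. In both cases $\theta\le C\rho^\gamma$.

2. Use the coordinates of $S_1$ at $X_1$. By part 1, in a cylinder of radius $cr$ the two sets are subgraphs of functions $h_1\le h_2$ which are bounded in $C^{1,1/2}$. The first variation gives $|\Div(\nabla h_i/\sqrt{1+|\nabla h_i|^2})|\le1$. Hence $k:=h_2-h_1\ge0$ satisfies $|\Div(M\nabla k)|\le2$ with a uniformly elliptic matrix $M$ which is bounded in $C^{1/2}$. Also $k(0)\le C\delta$.

Let $\rho:=\sqrt\delta$. The Harnack inequality and the interior gradient estimate \cite[Theorems 8.17, 8.18, 8.32]{GT} give
\[\sup_{B_\rho}k\le C(k(0)+\rho^2)\le C\delta,\qquad |\nabla k(0)|\le C(\rho^{-1}\sup_{B_\rho}k+\rho)\le C\sqrt\delta.\]
Since $\nabla h_1(0)=0$ and $\nabla h_2$ is bounded in $C^{1/2}$, the slope of $h_2$ at $X_2$ is at most $C\sqrt\delta$.
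\end{proof}

\begin{remark}
Solomon \cite{Sol} proved that a foliation by minimal hypersurfaces has a Lipschitz normal. The use of the Harnack inequality in part 2 comes from that setting.
\end{remark}

\subsection{Estimates for the Field $N_w$}
Let $\cW(\lambda)$ be the set of $w\in\BV(B_2)$ such that $S_w$ is $\lambda$-minimal in $B_2\times\R$.

\begin{lemma}\label{lem:comp}
Let $w_j\in\cW(1/j)$. After passing to a subsequence, there is a relatively closed set $\Sigma\subset B_2$ such that:
\begin{enumerate}
\item $\Sigma=\emptyset$ if $d\le7$, and $\dim\Sigma\le d-8$ otherwise.
\item $\limsup_j\,[N_{w_j}]_{1/2,Q}<\infty$ for each compact $Q\subset B_2\setminus\Sigma$.
\item If $N_{w_j}$ converges in measure to a constant, then $\Sigma=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $1$-minimal sets in $B_2\times\R$ form a compact metric space under local $L_1$ convergence. Let $\cF_j$ be the family of vertical translates of $S_{w_j}$. Along a subsequence, the closures of $\cF_j$ converge in the Hausdorff metric to a compact family $\cF$. It is a chain of minimal sets and is invariant under vertical translations. Thus
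\[\bigcup_{S\in\cF}\Sing S=\Sigma\times\R\]
for some $\Sigma$, which is relatively closed by Theorem \ref{th:tam}(3).

1. If $\Sigma\neq\emptyset$, then $n\ge8$ and $\dim\Sigma+1\le\dim(\Sigma\times\R)\le d-7$ by Theorem \ref{th:chain}.

2. We claim that for some $r>0$ and all large $j$, every $S\in\cF_j$ is $(r,1/2)$-regular at every point of $\partial S\cap(Q\times\R)$. Otherwise take a sequence of counterexamples, and translate the offending points into $Q\times\{0\}$. A subsequence converges to a member of $\cF$ and a nonsingular point of its boundary. This contradicts Theorem \ref{th:tam}(3). Now (\ref{leaf}) and Lemma \ref{lem:two}(2), applied at $(x,0)$ and $(y,0)$, give the bound.

3. Let $e$ be the constant. Take $S\in\cF$ and $X=(x,s)\in\partial S$ with $x\notin\Sigma$. Choose $S_j\in\cF_j$ and $X_j=(x_j,s_j)\in\partial S_j$ converging to $S$ and $X$. As in part 2,
\[|\nu_{S_j}(X_j)-N_{w_j}(y)|\le C|x_j-y|^{1/2}\]
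for a.e.\ $y$ near $x$. Letting $j\to\infty$ and then $y\to x$, we find $\nu_S(X)=e$. Since $H^d(\Sigma\times\R)=0$, it follows that $D\chi_S=-e|D\chi_S|$ in the convex set $B_2\times\R$. So $\partial S$ is flat and has no singular points.
\end{proof}

For $w\in\BV(B_2)$ and $x\in B_1$, define
\[r_w(x):=\sup\,\{r\in(0,1]:\ r\,[N_w]^2_{1/2,B(x,r)}\le1\},\qquad \sup\emptyset:=0.\]

\begin{theorem}\label{th:bounded}
Let $\sigma>0$, with $\sigma<8$ if $d\ge8$. There is $\e=\e(d,\sigma)\in(0,1/2]$ such that every $w\in\cW(\e)$ has the following properties:
\begin{enumerate}
\item If $\int_{B_2}|N_w-e|\,dx\le\e|B_2|$ for some $e\in\R^n$, then $[N_w]_{1/2,B_1}\le1/\e$.
\item $|\{x\in B_1:r_w(x)<\rho\}|\le|B_1|(\rho/\e)^\sigma$ for all $\rho>0$.
\item If $d\le7$, then $r_w\ge\e$ on $B_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each assertion remains true when $\e$ is decreased. If assertion 1 or 3 failed for every $\e=1/j$, the counterexamples would contradict Lemma \ref{lem:comp}. Assertion 3 implies assertion 2 when $d\le7$.

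Let $d\ge8$. We claim that if $\e$ is small, then for every $w\in\cW(\e)$ there are finitely many balls $B(x_i,r_i)$ with
\[|x_i|\le1,\quad r_i\le\tfrac12,\quad \sum_ir_i^{d-\sigma}\le1,\quad r_w\ge\e\mbox{ on }B_1\setminus\bigcup_iB(x_i,r_i).\]
Suppose that $w_j$ is a counterexample for $\e=1/j$, and apply Lemma \ref{lem:comp}. The compact set $\Sigma\cap\bar B_1$ has zero $H^{d-\sigma}$ measure, so it has a finite cover by open balls with the first three properties. The rest of $\bar B_1$ has a compact neighborhood on which $[N_{w_j}]_{1/2}$ stays bounded. Hence these balls serve for $w_j$ when $j$ is large, a contradiction.

Assertion 2 is trivial for $\rho\ge\e$. Suppose that it holds for all $w\in\cW(\e)$ and $\rho\ge2^{-k}\e$, and let $2^{-k-1}\e\le\rho<\e$. The functions $w^i(y):=w(x_i+r_iy)/r_i$ belong to $\cW(\e)$, and $r_w(x_i+r_iy)\ge r_i\,r_{w^i}(y)$. Since $\rho/r_i\ge2^{-k}\e$,
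\[|\{r_w<\rho\}|\le\sum_ir_i^d\,|B_1|\Big(\frac{\rho}{\e r_i}\Big)^\sigma\le|B_1|\Big(\frac\rho\e\Big)^\sigma.\]
Induction on $k$ completes the proof.
\end{proof}

\section{Regularity for $v\in Y(\Omega)_p$}
\subsection{Definition of the Vector Field}
Let $U^0:=\{\Div\phi:\phi\in C_0^\infty(\Omega;\R^d),\ \|\phi\|_{L_\infty}<1\}$.

\begin{lemma}\label{lem:dense}
For $1<p<\infty$, every $v\in U_p$ is the $L_p$ limit of a sequence in $U^0$.
\end{lemma}
\begin{proof}
Otherwise the Hahn--Banach theorem gives $w\in L_{p'}(\Omega)$ with
\[\int_\Omega vw\,dx>\sup_{g\in U^0}\int_\Omega gw\,dx=|w|_{\BV}.\]
Then $w\in\BV(\Omega)$, and this contradicts (\ref{green}).
\end{proof}

\begin{lemma}\label{lem:cap}
For $v\in U^0$, the problem
\begin{equation}\label{cap}
\min_{u\in\BV(\Omega)}\Big\{\cA(u)+\int_\Omega vu\,dx\Big\}
\end{equation}
has a solution $u$, and $z:=\nabla u/\sqrt{1+|\nabla u|^2}$ belongs to $\cZ(v)$.
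\end{lemma}
\begin{proof}
Write $v=\Div\phi$ as in the definition of $U^0$. The functional is unchanged by adding a constant, is lower semicontinuous in $L_1$, and is at least $(1-\|\phi\|_{L_\infty})|u|_{\BV}$. So a minimizer exists. A smooth variation does not change $D^su$, and differentiation gives (\ref{weak}).
\end{proof}

\begin{remark}
The link between the prescribed mean curvature equation and solutions of $\Div z=v$ with $|z|\le1$ is classical; see Giusti \cite{Giusti78}. As $\|v\|_{Y_p}$ tends to one, $u$ may become arbitrarily large. We need estimates for $z$, the horizontal part of $N_u$, which survive in this limit.
\end{remark}

\subsection{Decomposition at Height $\lambda$}
Fix $v\in U^0$ and a solution $u$ of (\ref{cap}). For $\lambda>0$ choose a solution $w_\lambda$ of
\begin{equation}\label{trunc}
\min_{w\in\BV(\Omega)}\{\cA(w)+\lambda\|w-u\|_{L_1}\},
\end{equation}
and put $E_\lambda:=\{w_\lambda\ne u\}$. The next lemma says that $w_\lambda$ is the good part of a Calder\'on--Zygmund decomposition of $u$.

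\begin{lemma}\label{lem:cz}
The set $S_{w_\lambda}$ is $\lambda$-minimal in $\Omega\times\R$, we have $N_{w_\lambda}=N_u$ a.e.\ outside $E_\lambda$, and
\begin{equation}\label{cz}
|E_\lambda|\le\frac2\lambda\int_\Omega\Big(|v|-\frac\lambda2\Big)_+dx.
\end{equation}
\end{lemma}
\begin{proof}
Write $w=w_\lambda$. The first statement follows from the triangle inequality and Lemma \ref{lem:mir}. The second holds because approximate gradients agree a.e.\ where the functions agree.

For $\tau>0$ put $T:=\max\{-\tau,\min\{u-w,\tau\}\}$. We have
\[\cA(w+T)+\cA(u-T)\le\cA(w)+\cA(u).\]
Indeed, for smooth $u$ and $w$ equality holds, because at a.e.\ point the two gradients are either kept or exchanged. The general case follows by lower semicontinuity, after approximating $u$ and $w$ in $L_1$ by smooth functions with converging areas.

Since $|u-w-T|=|u-w|-|T|$, the minimality of $w$ and of $u$ gives
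\[\cA(w)+\lambda\int_\Omega|T|\,dx\le\cA(w+T),\qquad \cA(u)\le\cA(u-T)-\int_\Omega vT\,dx.\]
Adding these, we get $\lambda\int|T|\le\int|v||T|$. Divide by $\tau$ and let $\tau\to0$. This gives $\lambda|E_\lambda|\le\int_{E_\lambda}|v|\,dx$, which implies (\ref{cz}).
\end{proof}

\begin{remark}
Problem (\ref{trunc}) is the model of Chan and Esedo\=glu \cite{CE} with area in place of total variation. The truncation of $u-w$ is the usual device for $L_1$ estimates of monotone equations, as in \cite{BS}.
\end{remark}

\subsection{The Gain of Half a Derivative}
In high dimensions the graphs of the functions $w_\lambda$ can be nearly singular. The following proof keeps track of the cubes where this may occur. It follows the approximation scheme of Caffarelli and Peral \cite{CP}.

\begin{lemma}\label{lem:apriori}
Let $1<p<\infty$, with $p<8$ if $d\ge8$, and let $Q\subset\Omega$ be compact. For $v\in U^0$ and a solution $u$ of (\ref{cap}), there is $G\ge0$ such that
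\[|N_u(x)-N_u(y)|^2\le|x-y|(G(x)+G(y))\]
for $x,y\in Q$ outside a null set, and $\|G\|_{L_p(Q)}\le C(1+\|v\|_{L_p(\Omega)})$. The constant depends only on $\Omega$, $Q$ and $p$.
\end{lemma}
\begin{proof}
We may assume that $Q$ is a cube of diameter $\rho_0$ and that the concentric ball of radius $3\rho_0$ lies in $\Omega$. For general $Q$, cover it by the interiors of finitely many such cubes, add the resulting functions $G$, and add a constant to deal with distant pairs of points.

Choose $\sigma>p$ as allowed in Theorem \ref{th:bounded}, and let $\e$ be the constant given there. Let $\theta\le1/2$ be a power of two, to be fixed below. Put
\[\rho_k:=\theta^k\rho_0,\qquad\lambda_k:=\e/\rho_k,\qquad k\ge0.\]
The cubes of generation $k$ are the dyadic subcubes of $Q$ of diameter $\rho_k$. For such a cube $I$, with center $x_I$, put
\[B_I:=B(x_I,2\rho_k),\qquad w^I(y):=w_{\lambda_k}(x_I+\rho_ky)/\rho_k.\]
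By Lemma \ref{lem:cz}, $w^I\in\cW(\e)$. We call $I$
\[\begin{array}{ll}
\mbox{{\em rough} if}&\displaystyle\min_{e\in\R^n}\int_{B_I}|N_u-e|\,dx>\frac\e2|B_I|,\\[3mm]
\mbox{{\em heavy} if}&\displaystyle|E_{\lambda_k}\cap B_I|>\frac{\e\theta^d}8|B_I|.
\end{array}\]
Let $a_k$ and $b_k$ be the total volumes of the rough and of the heavy cubes of generation $k$. The children of $I$ are its subcubes of generation $k+1$.

{\em Step 1: cubes which are not heavy.} Let $I$ be such a cube. If $J$ is $I$ or a child of $I$, then $B_J\subset B_I$, and so
\begin{equation}\label{close}
\int_{B_J}|N_u-N_{w_{\lambda_k}}|\,dx\le2|E_{\lambda_k}\cap B_I|\le\frac\e4|B_J|.
\end{equation}
Put $K:=48/\e^2$. Suppose that a child $J$ contains a point $x_I+\rho_ky$ with $r_{w^I}(y)>K\theta$. In the variable $y$, the ball $B_J$ lies in $B(y,3\theta)$. There $N_{w^I}$ differs from a constant by at most $(3/K)^{1/2}=\e/4$. By (\ref{close}), $J$ is not rough. It follows from Theorem \ref{th:bounded}(2) that the rough children of $I$ have total volume at most $C_1\theta^\sigma|I|$, where $C_1$ does not depend on $\theta$.

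{\em Step 2: cubes which are neither heavy nor rough.} For such a cube, (\ref{close}) and Theorem \ref{th:bounded}(1) give
\begin{equation}\label{good}
[N_{w^I}]_{1/2,B_1}\le1/\e.
\end{equation}
Hence $r_{w^I}\ge\e^2$ on $\bar B_{1/2}$. If $K\theta<\e^2$, Step 1 shows that $I$ has no rough children.

{\em Step 3: summation.} Fix $\theta$ so that $K\theta<\e^2$ and $C_1\theta^{\sigma-p}\le1/2$. Steps 1 and 2 give $a_{k+1}\le C_1\theta^\sigma a_k+b_k$. Therefore
\[\lambda_{k+1}^pa_{k+1}\le\tfrac12\lambda_k^pa_k+\theta^{-p}\lambda_k^pb_k.\]
The balls $B_I$ of one generation have bounded overlap, so $b_k\le C|E_{\lambda_k}|$. By (\ref{cz}), and since $p>1$,
\[\sum_k\lambda_k^p|E_{\lambda_k}|\le2\int_\Omega|v|\sum_{k:\,\lambda_k<2|v|}\lambda_k^{p-1}\,dx\le C\int_\Omega|v|^p\,dx.\]
Let $F_k$ be the union of $E_{\lambda_k}\cap Q$ and of all rough or heavy cubes of generation $k$. We have shown that
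\begin{equation}\label{sum}
\sum_k\lambda_k^p|F_k|\le C(1+\|v\|_{L_p}^p).
\end{equation}

{\em Step 4: definition of $G$.} Outside a null set,
\begin{equation}\label{level}
|N_u(x)-N_u(y)|^2\le C_2\lambda_k|x-y|\quad\mbox{for }x,y\in Q\setminus F_k.
\end{equation}
If $|x-y|<\rho_k/2$, this is (\ref{good}) for a cube containing $x$, because $N_u=N_{w_{\lambda_k}}$ at both points. Otherwise it follows from $|N_u|=1$.

By (\ref{sum}), for a.e.\ $x$ there is a least $k(x)\ge0$ such that $x\notin F_k$ for all $k\ge k(x)$. Put $G(x):=C_2\lambda_{k(x)}$. Taking $k=\max\{k(x),k(y)\}$ in (\ref{level}) gives the pointwise inequality. Finally,
\[\int_QG^p\,dx\le C_2^p\Big(\lambda_0^p|Q|+\sum_k\lambda_{k+1}^p|F_k|\Big),\]
and (\ref{sum}) applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $1<p\le\infty$, and suppose that $d\le7$ or $p<8$. For every $v\in U_p$ there is $z\in\cZ(v)$ with the following property. For each compact $Q\subset\Omega$ there is $G\in L_p(Q)$ such that
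\begin{equation}\label{main}
|z(x)-z(y)|^2\le|x-y|\,(G(x)+G(y))
\end{equation}
for $x,y\in Q$ outside a null set, and $\|G\|_{L_p(Q)}\le C(1+\|v\|_{L_p(\Omega)})$. In particular, for small $h$,
\begin{equation}\label{besov}
\|\Delta_hz\|_{L_{2p}(Q)}^2\le C|h|\,(1+\|v\|_{L_p(\Omega)}).
\end{equation}
The constants depend only on $\Omega$, $Q$ and $p$.
\end{theorem}
\begin{proof}
Let $p<\infty$. Take $v_j\in U^0$ with $v_j\to v$ in $L_p$, and let $z_j$ be the fields of Lemma \ref{lem:cap}. A subsequence converges weak-$*$ in $L_\infty$ to some $z$, and $z\in\cZ(v)$ by (\ref{weak}). Given $Q$, let $G_j$ be the functions of Lemma \ref{lem:apriori}. Along a further subsequence $G_j\rightharpoonup G$ in $L_p(Q)$. The pairs $(z,G)$ which satisfy (\ref{main}) form a convex set which is closed under a.e.\ convergence. By Mazur's lemma the limit satisfies (\ref{main}).

Let $p=\infty$, so that $d\le7$. Take $v_j\to v$ in $L_2$, define $z$ as before, and put $\lambda:=1+2\|v\|_{L_\infty}$. Let $w_j$ be the solution of (\ref{trunc}) associated with $v_j$. Theorem \ref{th:bounded}(3), applied on balls of radius $c/\lambda$, gives $[N_{w_j}]^2_{1/2,Q}\le C\lambda$. By (\ref{cz}), the set on which $z_j$ differs from the horizontal part of $N_{w_j}$ has measure tending to zero. Hence (\ref{main}) holds with $G=C\lambda$.

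To obtain (\ref{besov}), apply (\ref{main}) on a compact neighborhood of $Q$ and integrate.
\end{proof}

\begin{remark}
Inequality (\ref{besov}) says that $z$ is locally in the Besov space $B^{1/2}_\infty(L_{2p})$. No continuity is involved: the theorem includes $p\le d$, where a set with mean curvature $v$ need not have a $C^1$ boundary. Our estimates are interior ones, and we make no claim about regularity up to $\partial\Omega$.
\end{remark}

\section{H\"older Continuity for $p>d$}
For $p>d$, the Besov embedding applied to (\ref{besov}) gives the H\"older exponent $(p-d)/(2p)$. The true exponent is larger.

\begin{theorem}\label{th:holder}
Let $d\le7$, $d<p\le\infty$ and $v\in U_p$. The field constructed in Theorem \ref{th:main} is locally H\"older continuous in $\Omega$ with exponent
\[\alpha:=\frac{p-d}{2p-d+1}\qquad(\alpha:=\tfrac12\mbox{ if }p=\infty).\]
\end{theorem}
\begin{proof}
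The case $p=\infty$ is contained in Theorem \ref{th:main}. Let $p<\infty$, and put $a:=(p-d)/(p+1)$, so that $\alpha=a/(1+a)$. It is enough to bound $[N_u]_{\alpha,Q}$ for solutions $u$ of (\ref{cap}), uniformly for $v\in U^0$ in a bounded subset of $L_p$. By (\ref{leaf}) and Lemma \ref{lem:two}(1), it is enough to show that $S_u$ is $(r,a)$-regular at all its boundary points above $Q$, with a uniform $r$.

{\em Step 1.} If $R\subset\Omega\times\R$ lies in a ball of radius $\rho$, H\"older's inequality gives
\begin{equation}\label{region}
\int_R|v(x)|\,dx\,ds\le(2\rho)^{1/p}\|v\|_{L_p}|R|^{1-1/p}.
\end{equation}
By Lemma \ref{lem:mir}, the vertical translates of the sets $S_u$ are uniformly almost minimal with $\gamma=(p-d)/(2p)$.

Let $S$ be a limit of such sets. Its vertical translates form a chain, and so do those of any blow-up cone of $S$. If such a cone were singular, the singular points of its translates would fill a line. Since $n\le8$, this contradicts Theorems \ref{th:tam}(2) and \ref{th:chain}. So $\Sing S=\emptyset$. Arguing as in Lemma \ref{lem:comp}(2), we find a uniform $r$ such that $S_u$ is $(r,\gamma)$-regular at all its boundary points above $Q$.

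{\em Step 2.} We show that $\gamma$ may be replaced by $\gamma':=\min\{2\gamma,a\}$, at the cost of decreasing $r$. Finitely many repetitions then finish the proof.

Let $h$ be one of the local graph functions, and let $B$ be a ball of small radius $\rho$ centered in $B_{r/2}$. Put $A(q):=\sqrt{1+|q|^2}$, and let $M$ be the matrix $D^2A(\nabla h)$ at the center of $B$. Its eigenvalues lie in $[1/3,1]$, since $|\nabla h|\le1$. Let $k$ solve $\Div(M\nabla k)=0$ in $B$, with $k=h$ on $\partial B$, and put $\psi:=k-h$. By the maximum principle $|\psi|\le2\rho$.

Compare $S_u$ with the subgraph of $h+\psi/3$. Lemma \ref{lem:mir} and (\ref{region}) give
\[0\le\frac13\int_BDA(\nabla h)\cdot\nabla\psi+\frac1{18}\int_B|\nabla\psi|^2+C\rho^{1/p}\|\psi\|_{L_1(B)}^{1-1/p}.\]
By Taylor's formula and the equation for $k$,
\[\int_BDA(\nabla h)\cdot\nabla\psi\le-\int_BM\nabla\psi\cdot\nabla\psi+C\rho^{2\gamma}\int_B|\nabla\psi|.\]
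Put $m^2:=|B|^{-1}\int_B|\nabla\psi|^2$. Poincar\'e's inequality gives $\|\psi\|_{L_1(B)}\le C\rho^{d+1}m$. Thus
\[m^2\le C\rho^{2\gamma}m+C\rho^{1-d/p}m^{1-1/p},\quad\mbox{and so}\quad m\le C\rho^{\gamma'}.\]

Let $\Phi(\rho)$ be the root mean square oscillation of $\nabla h$ on $B$. The interior estimate for $k$ yields
\[\Phi(\tau\rho)\le C\tau\Phi(\rho)+C\tau^{-d/2}\rho^{\gamma'},\qquad 0<\tau\le\tfrac12.\]
Since $\gamma'<1$, iteration with a small fixed $\tau$ gives $\Phi(\rho)\le C\rho^{\gamma'}$. By Campanato's criterion, $\nabla h$ is bounded in $C^{\gamma'}(B_{r/4})$.
\end{proof}

\begin{remark}
The number $a$ is the optimal exponent for the normal of a single boundary in $\R^d$ with mean curvature in $L_p$, found by Schmidt and Sch\"utt \cite{SS}. Step 2 shows that the added vertical variable does not lower it. The smaller number $\alpha$ governs the variation of the normal from one boundary to another.
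\end{remark}

\section{Decomposition for $(X,Y)=(L_2(\Omega),\BV(\Omega))$}
We return to (\ref{rof}). A function $u_t\in\BV(\Omega)\cap L_2(\Omega)$ is the minimizer if and only if $v:=(u_t-f)/t$ belongs to $U_2$ and $-\int_\Omega vu_t\,dx=|u_t|_{\BV}$; see \cite{ACM,Wang}. By (\ref{green}), every $z\in\cZ(v)$ then satisfies
\begin{equation}\label{el}
|z|\le1,\qquad f-u_t=-t\Div z,\qquad[z,\nu]=0,\qquad(z,Du_t)=|Du_t|.
\end{equation}

\begin{corollary}
Let $f\in L_p(\Omega)$, $2\le p\le\infty$, and suppose that $d\le7$ or $p<8$. Then (\ref{el}) has a solution $z$ such that, for compact $Q\subset\Omega$ and small $h$,
\[\|\Delta_hz\|^2_{L_{2p}(Q)}\le C|h|\,(1+\|f\|_{L_p}/t).\]
If $d\le7$ and $p>d$, this solution is locally in $C^\alpha$, and $Du_t=z\,|Du_t|$.
\end{corollary}
\begin{proof}
We have $\|u_t\|_{L_p}\le\|f\|_{L_p}$ by \cite{ACM}, so $\|v\|_{L_p}\le2\|f\|_{L_p}/t$. Apply Theorems \ref{th:main} and \ref{th:holder}. For continuous $z$, the pairing $(z,Du_t)$ is the ordinary product $z\cdot Du_t$ \cite{Anz}.
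\end{proof}

Two examples show that these results cannot be improved.

\begin{example}\label{ex:one}
Let $d\ge2$. In each case below there is $v$ with $\|v\|_{Y_p}=1$ such that, on a fixed cube $I\Subset\Omega$, no $z\in\cZ(v)$ has the stated property.
\begin{enumerate}
\item $p=\infty$: $\|\Delta_hz\|_{L_1(I)}=O(|h|^s)$ for some $s>1/2$.
\item $1<p<\infty$: $\|\Delta_hz\|_{L_{2q}(I)}=O(|h|^{1/2})$ for some $q>p$.
\item $d<p<\infty$: $z\in C^{\alpha'}(I)$ for some $\alpha'>(p-d)/(2p-d+1)$.
\end{enumerate}
\end{example}
\begin{proof}
Let $b$ be the signed distance to a small smooth convex body in $\Omega$ with a flat upper face. Put $U_0:=\Gamma(b)$, where $\Gamma$ is smooth and nondecreasing, equals the identity near $0$, and has derivative supported near $0$. Let $Z_0$ be $\nabla b$ times a cutoff with values in $[0,1]$ which equals one on the support of $\nabla U_0$. We can arrange that $Z_0\in C_0^\infty(\Omega;\R^d)$. After a translation, $U_0=x_d$ and $Z_0=e_d$ on some cube $I$.

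Fix a nonzero $\psi\in C_0^\infty((0,1)^{d-1}\times(0,1/2))$ with $|\partial_d\psi|\le1/2$, and put $\beta:=\nabla'\psi/(1+\partial_d\psi)$, where $\nabla'$ is the gradient in the first $d-1$ variables. Consider a box in $I$ with horizontal sides $\ell$ and height $\eta\ell$, where $\eta\le1$. Let $y\in(0,1)^d$ be its normalized coordinates. In this box replace $U_0$ and $Z_0$ by
\[U:=x_d+\eta\ell\,\psi(y),\qquad Z:=\frac{\nabla U}{|\nabla U|}=\frac{(\eta\beta(y),1)}{\sqrt{1+\eta^2|\beta(y)|^2}}.\]
Horizontal derivatives of $Z$ are $O(\eta/\ell)$, and $\partial_dZ_d=O(\eta^2/(\eta\ell))$. So $|\Div Z|\le C\eta/\ell$.

Take disjoint horizontal layers of $I$ of thickness comparable to $j^{-2}$, for large $j$. In the $j$th layer make this replacement in disjoint boxes with parameters $\ell_j,\eta_j$ and total volume $V_j$. We obtain a Lipschitz function $U$ and a compactly supported field $Z$ with $|Z|\le1$ and $Z\cdot\nabla U=|\nabla U|$. Its divergence $v$ lies in $L_p$ if $\sum_jV_j(\eta_j/\ell_j)^p<\infty$, and in $L_\infty$ if $\eta_j/\ell_j$ is bounded.

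For any $z\in\cZ(v)$ we have
\[\int_\Omega z\cdot\nabla U\,dx=-\int_\Omega vU\,dx=\int_\Omega|\nabla U|\,dx.\]
Hence $\|v\|_{Y_p}=1$, and $z=Z$ a.e.\ on $I$. The shift $h_j:=\frac12\eta_j\ell_je_d$ carries the lower half of each box of the $j$th layer to its upper half, where $Z=e_d$. Consequently
\[\|\Delta_{h_j}z\|_{L_q(I)}\ge c\,\eta_jV_j^{1/q},\qquad1\le q\le\infty.\]
It remains to choose the parameters.

1. Take $\ell_j=\eta_j=2^{-j}$ and $V_j\approx j^{-2}$. Then $\|\Delta_{h_j}z\|_{L_1(I)}\ge cj^{-2}|h_j|^{1/2}$.

2. Take $\eta_j=2^j\ell_j$ and $V_j\approx2^{-jp}j^{-2}$, with $\ell_j$ sufficiently small. For $q>p$ we get $\|\Delta_{h_j}z\|^2_{L_{2q}(I)}/|h_j|\ge c\,2^jV_j^{1/q}\to\infty$.

3. Take one box in each layer, with $\ell_j=2^{-j}$ and $\eta_j=\ell_j^a/j$, where $a=(p-d)/(p+1)$. Then $V_j(\eta_j/\ell_j)^p=j^{-p-1}$, and $\eta_j/|h_j|^{\alpha'}\to\infty$ if $\alpha'>a/(1+a)$.
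\end{proof}

\begin{example}\label{ex:two}
Let $d\ge8$. There is $v\in U_\infty$ such that, on a fixed compact $Q\subset\Omega$, no $z\in\cZ(v)$ satisfies (\ref{main}) with $G\in L_8(Q)$, and no $z\in\cZ(v)$ is continuous. Thus Theorem \ref{th:main} fails whenever $d\ge8$ and $p\ge8$, and Theorem \ref{th:holder} fails whenever $d\ge8$.
\end{example}
\begin{proof}
For $(\xi,\zeta)\in\R^4\times\R^4$ put $s=|\xi|$, $\tau=|\zeta|$, $r^2=s^2+\tau^2$, and
\[Z_*:=\frac{8s^2\tau^2}{7r^7}\big((6s^2+\tau^2)\xi,\ -(s^2+6\tau^2)\zeta\big).\]
Its radial components are $(s\tau)^{-3}(\Psi_\tau,-\Psi_s)$ with $\Psi:=\frac87s^6\tau^6r^{-5}$, so $\Div Z_*=0$. With $m:=s^2\tau^2/r^4\in[0,1/4]$ we have $|Z_*|^2=\frac{64}{49}m^2(36-95m)$, which increases from $0$ to $1$. On $\{s=\tau\}$, the field $Z_*$ is the outer normal of the Simons cone $\mathcal C:=\{s<\tau\}$.

Choose a bounded set $E_0\subset\R^8$ which agrees with $\mathcal C$ near the origin and has smooth boundary elsewhere. Join $Z_*$ by a partition of unity to an extension of $\nu_{E_0}$ of length at most one. This gives a compactly supported field $Z_0$ with bounded divergence, $|Z_0|\le1$, and $Z_0=\nu_{E_0}$ on $\partial E_0\setminus\{0\}$.

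Define $\Pi:\R^{d-7}\times\R^7\to\R^8$ by $\Pi(x',x''):=(|x'|-R,x'')$, with $R$ large. Put $E:=\Pi^{-1}(E_0)$ and $Z:=(D\Pi)^TZ_0\circ\Pi$. Then $|Z|\le1$, and $Z=\nu_E$ on $\partial E$ away from the $(d-8)$-sphere $\Pi^{-1}(0)$. The function $v:=\Div Z$ is bounded, since it differs from $(\Div Z_0)\circ\Pi$ by at most $(d-8)/|x'|$ on the support of $Z$. After a similarity, $E$ and this support lie in the interior of a compact $Q\subset\Omega$.

The divergence theorem gives $\int_Ev\,dx=P(E;\Omega)$. By (\ref{green}), every $z\in\cZ(v)$ satisfies $(z,D\chi_E)=-|D\chi_E|$, that is,
\begin{equation}\label{cal}
\int_E(z\cdot\nabla\phi+v\phi)\,dx=\int_{\partial E}\phi\,dH^{d-1},\qquad\phi\in C_0^\infty(\Omega).
\end{equation}

Suppose that (\ref{main}) holds with $G\in L_8(Q)$. At $H^{d-8}$-a.e.\ point $x_0$ we have $\rho^{8-d}\int_{B(x_0,\rho)}G^8\,dx\to0$ as $\rho\to0$ \cite[Section 2.4]{EG}. Choose such a point on the singular sphere. By (\ref{main}) and H\"older's inequality, the mean square oscillation of $z$ on $B(x_0,\rho)$ tends to zero. The same is true if $z$ is continuous.

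In either case $z(x_0+\rho\,\cdot)$ converges in $L_2(B_1)$, along a sequence $\rho\to0$, to a constant $e$ with $|e|\le1$. The blow-up of $E$ at $x_0$ is a rotation of $\mathcal C\times\R^{d-8}$. Passing to the limit in (\ref{cal}), we find that its normal $\nu$ satisfies $e\cdot\nu=1$ a.e.\ in $B_1$. This is impossible, since $\nu$ is not constant.
\end{proof}

\begin{remark}
For $p\ge2$ these examples occur in problem (\ref{rof}). Take $f:=U-tv$, with $U:=-\chi_E$ in Example \ref{ex:two}; then $u_t=U$. Example \ref{ex:one} therefore strengthens the failure of Lipschitz continuity found in \cite{BTW}. The minimality of $\mathcal C$ is due to Bombieri, De Giorgi and Giusti \cite{BDG}. It is known that continuous calibrations on manifolds need not exist for $d\ge8$; see \cite{Backus}, which credits Z.~Liu. Example \ref{ex:two} is included to locate the threshold $p=8$.
\end{remark}

\end{document}
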